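# The Exact Limit of Stable Algorithms for Joint Beamforming and Antenna Selection in Large Rayleigh Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint beamforming (BF) and antenna selection (AS) activates $L$ of $N$ antennas so that $M$ users meet an SINR target with the least power. Branch and bound (B&B) solves this problem exactly, and learned models have been proposed to imitate it cheaply. This work studies the limits of both approaches as $N,M,L$ grow proportionally, under i.i.d. Rayleigh fading, perfect channel knowledge, equal noise levels and a common strictly feasible target. A selection rule is called *stable* if channel noise with variance of order $(\log N)^4/N$ changes $o(N)$ of its antennas on average. First, we determine the largest selection gain of stable rules exactly, as the value of a scalar stochastic control problem. An $O(N^3)$ algorithm approaches this value arbitrarily closely. Second, at high SINR and near full load, this value is shown to be an arbitrarily small fraction of the optimal gain. Third, B&B on the antenna variables needs $\binom NL e^{-O(\sqrt N\log N)}$ nodes with high probability, even with the perspective relaxation.

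## I. Introduction

A base station with fewer radio frequency chains than antennas must choose its active antennas together with its beamformers. This combinatorial problem is usually handled by sparse approximations [2], greedy search or supervised learning, with little information on what these methods lose.

Shrestha, Fu and Hong [1] gave an exact B&B method for the unicast problem and trained a graph neural network to prune its tree. They showed that a sufficiently accurate classifier retains optimality while visiting $O(N)$ nodes. The accuracy rests on an assumption about the expressiveness of the network. This leaves open whether a well-behaved function of the channel can reproduce the optimal selection in a large system, and what it can achieve otherwise.

**Contributions.** We answer this question for the perfect-CSI Rayleigh model simulated in [1], when $N,M,L$ grow proportionally (Assumption 1).

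- **An Exact Threshold.** We identify a constant $\mathsf{ALG}$ such that a stable $O(N^3)$ algorithm attains any normalized gain below it (Theorem 1), and no stable rule attains a gain above it (Theorem 2). The converse needs no Lipschitz or concentration hypothesis. It covers dithered ranking by polynomials of degree $o(N/\log^4N)$ with bounded mean square, and by networks of any architecture with mean squared Jacobian $o(N^2/\log^4N)$.

- **A Gap to the Optimum.** For $L=M$ and a large target $\gamma$, stable rules capture only a $\Theta(\sqrt{\log\gamma/\gamma})$ fraction of the optimal gain (Theorem 3).

- **The Size of the B&B Tree.** For every branching order, the B&B of [1] has the same exponential growth rate as exhaustive search (Theorem 4).

**Related Works.** Large-system studies of AS include [3], [4]. We know of no earlier algorithmic threshold for AS. The first-order power is classical [5], as are the Gaussian fluctuations of log-determinants and of overlapping Wishart matrices [6], [7]. We compare the problem with a spin glass through the Wiener-space interpolation of [8]. For random binary programs with a fixed number of constraints, B&B has polynomial size [19], in contrast with Theorem 4.

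Our algorithm adapts the incremental methods of [9]–[11]. The branching argument in the converse is due to Huang and Sellke [12], and a related threshold for projection pursuit appears in [13]. These sharp converses concern Lipschitz or overlap-concentrated algorithms. The low-degree results that we know of either do not locate a matching threshold or treat special models [14]–[16].

The main new tool is Lemma 4, which removes the concentration hypothesis. It is inspired by the pinning lemma [17], [18], but it pins a Markov chain on channels instead of a posterior distribution. Conditioning on two correlated successes is an idea from [15].

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $1_S$ is the indicator vector of $S$. Constants $c,C>0$ do not depend on $N$. "W.h.p." means with probability tending to one, and $o_P$ refers to convergence in probability. Symbols introduced within a proof are local to it.

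## II. Background

### A. Joint BF and AS

Let $H=[h_1,\dots,h_M]\in\mathbb C^{N\times M}$ be the channel and $W=[w_1,\dots,w_M]$ the beamformers. The noise variance is normalized to one. Put $\mathcal X=\{z\in[0,1]^N:\sum_nz_n=L\}$ and

$$P(z)=\min_W\sum_n\frac{\|W(n,:)\|^2}{z_n}\quad\text{s.t.}\quad\frac{|h_m^Hw_m|^2}{\sum_{l\ne m}|h_m^Hw_l|^2+1}\ge\gamma\quad\forall m. \tag{1}$$

Rows with $z_n=0$ are forced to vanish. Write $P(S)=P(1_S)$. Joint BF&AS asks for $P^\star=\min_{|S|=L}P(S)$. Minimizing over fractional $z$ is the *perspective relaxation*.

Let $A=H/\sqrt M$, $G_z=A^H\mathrm{diag}(z)A$ and $\beta=\gamma/(1+\gamma)$. Uplink–downlink duality [20] states that if $\Lambda=\mathrm{diag}(\lambda_m)\succ0$ satisfies

$$\big[(I+\Lambda^{1/2}G_z\Lambda^{1/2})^{-1}\big]_{mm}=1-\beta\quad\forall m, \tag{2}$$

then $P(z)=\frac1M\sum_m\lambda_m$. The left side of (2) equals $1/(1+\mathrm{SINR}_m)$ in the uplink with powers $\Lambda$ and optimal linear receivers.

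### B. The Large-System Regime

**Assumption 1.** The entries of $H$ are i.i.d. $\mathcal{CN}(0,1)$. The target $\gamma>0$ and the ratios $\alpha=L/N\in(0,1)$ and $M/N$ are fixed as $N\to\infty$. The load $b=\beta M/L$ is less than one.

This assumption is in force throughout, and it allows $M>L$. By Lemma 2 below, w.h.p. every subset needs power $P_\infty+O(N^{-1/2})$, where $P_\infty=\gamma M/(L-\beta M)$. The benefit of selection is therefore measured by

$$\mathsf{Gain}(S)=\frac{\beta M}{\sqrt N}\Big(1-\frac{P(S)}{P_\infty}\Big).$$

A subset chosen independently of $H$ has gain $o_P(1)$.

### C. Stable Rules

A *rule* is a measurable map from $H$, and possibly an independent seed, to an $L$-subset $S(H)$. Let $\tilde H$ be an independent copy of $H$, and set

$$\varepsilon=\frac{\log^4N}{N},\qquad\rho=1-\varepsilon,\qquad H'=\rho H+\sqrt{1-\rho^2}\,\tilde H .$$

**Definition 1.** A rule is *stable* if $\mathbb E|S(H)\triangle S(H')|=o(N)$ when both runs use the same seed.

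**Lemma 1.** Let $s(H)\in\mathbb R^N$ be scores with $\|s(H)-s(H')\|=o_P(\sqrt N)$. Add i.i.d. uniform dither of fixed width $\eta>0$ and select the $L$ largest entries. This rule is stable. The hypothesis holds if $s$ is locally Lipschitz with $\mathbb E\|\nabla s\|_F^2=o(N^2/\log^4N)$. In particular, it holds for polynomials of degree $D=o(N/\log^4N)$ with $\mathbb E\|s\|^2=O(N)$.

*Proof.* Fix $\delta>0$. W.h.p., in either run, every interval of length $\delta$ contains at most $3\delta N/\eta$ dithered scores. By symmetry, suppose the cutoff for $H'$ is at least that for $H$. An antenna in $S(H')\setminus S(H)$ either lies within $\delta$ of the cutoff for $H$, or is one of the $o_P(N)$ antennas whose score moved by more than $\delta$. Let $\delta\to0$.

The Hermite expansion gives $\mathbb E\|s(H)-s(H')\|^2\le C\varepsilon\,\mathbb E\|\nabla s\|_F^2$. For polynomials it also gives $\mathbb E\|\nabla s\|_F^2\le CD\,\mathbb E\|s\|^2$. ∎

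## III. The Exact Threshold for Stable Selection

### A. The Threshold

Define

$$\theta=b\beta,\qquad\nu=\frac\theta\alpha,\qquad\xi(q)=\frac{\nu q}{(1-\nu q)^2},\qquad T=\xi'(\alpha).$$

Consider all filtrations $(\mathcal F_\tau)$ carrying a standard Brownian motion $B$, and all variables $X\in\{0,1\}$ with $\mathbb EX=\alpha$. The $\sigma$-field $\mathcal F_0$ may be nontrivial. Set

$$\mathsf{ALG}=\sup\Big\{\mathbb E[XB_T]\;:\;\xi'\big(\mathbb E\big[\mathbb E[X|\mathcal F_\tau]^2\big]\big)\ge\tau\ \text{ for all }\tau\in[0,T]\Big\}. \tag{3}$$

Here $X$ is the on/off decision for a typical antenna and $B$ is the evidence in its favor. The constraint says that more evidence becomes available only after the decisions have been partly committed.

### B. A Surrogate Objective

For $u\in[0,1)^N$ with $\sum_nu_n<M$, let

$$r(u)=1-\frac1M\sum_nu_n,\qquad d_n(u)=\frac{u_n}{r(u)(1-u_n)},\qquad\Phi(u)=\log\det\big(I+A^HD(u)A\big),$$

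where $D(u)=\mathrm{diag}(d_n(u))$. With $\Psi(u)=u\cdot\nabla\Phi(u)$, define

$$f(x)=f(x;H)=\sqrt N\,\big(\Psi(bx)-\mathbb E\Psi(bx)\big).$$

**Lemma 2.**

(a) $\max_{|S|=L}|\mathsf{Gain}(S)-f(1_S)/N|\to0$ in probability.

(b) Fix a deterministic family of at most $3^N$ points of $\mathcal X$. W.h.p., all its members satisfy
$$P(z)\le P_\infty-\frac cN\sum_nz_n(1-z_n)+\frac C{\sqrt N},$$
and $P^\star\ge P_\infty-C/\sqrt N$.

The proof is in Appendix B.

### C. Proposed Algorithm

The parameters are constants $J$ and $K$, numbers $q_0\le\dots\le q_J$, and piecewise linear Lipschitz maps $\varphi_j$ into $[0,1]$. The maps act antenna by antenna, and each antenna has an i.i.d. seed $\omega_n$. Let $\Pi$ be the projection onto $\mathcal X$.

> **Algorithm 1.** Set $x^0=\Pi\varphi_0(\omega)$, $x^{-1}=w^{-1}=0$ and $q_{-1}=0$. For $j=0,\dots,J-1$:
>
> 1. Let $w^j$ be $\nabla f(x^j)$ with entries clipped to $[-K,K]$.
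> 2. With $v=w^j-w^{j-1}$ and $e^i=x^i-x^{i-1}$, let
> $$\Delta^{j+1}=v-\sum_{i\le j:\ q_i>q_{i-1}}\frac{v\cdot e^i}{N(q_i-q_{i-1})}\,e^i .$$
> 3. Let $x^{j+1}=\Pi\varphi_{j+1}(\omega,\Delta^1,\dots,\Delta^{j+1})$.
>
> Dither $x^J$ as in Lemma 1 and select its $L$ largest entries.

An error of $o(1)$ per entry is allowed in Step 1. The beamformers then follow from one second-order cone program.

**Theorem 1.** For every $\eta>0$ there are parameters, independent of $N$, for which Algorithm 1 is stable, selects $S$ in $O(N^3)$ arithmetic operations, and satisfies $\mathsf{Gain}(S)\ge\mathsf{ALG}-\eta$ w.h.p.

The proof is in Appendix C.

### D. Optimality

**Theorem 2.** Fix $\eta>0$. Say that a rule *succeeds* on a channel if its gain there is at least $\mathsf{ALG}+\eta$.

(a) For every rule and every sequence $\delta_N\to0$,
$$\Pr\big(\text{it succeeds on }H\text{ and on }H',\ \text{and }|S(H)\triangle S(H')|\le\delta_NN\big)\to0 .$$

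(b) Every stable rule succeeds with probability tending to zero.

No bound on running time is assumed. The proof represents the selected set as the endpoint of a martingale whose steps are small and spread over many directions.

**Definition 2.** A *diffuse martingale* consists of the following, for each $N$:

- a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_R$ with $R\le\log^2N$, and deterministic times $0=t_0\le\dots\le t_R=1$;
- adapted matrices $\hat H(t_r)$ with $\hat H(0)=0$, whose $r$th increment is independent of $\mathcal G_{r-1}$ and has i.i.d. $\mathcal{CN}(0,t_r-t_{r-1})$ entries;
- a martingale $m_r\in\mathcal X$ with binary $m_R$, whose increments $y_r$ satisfy

$$\sum_r\mathbb E\|\mathrm{Cov}(y_r|\mathcal G_{r-1})\|=o(N),\qquad\sum_r\mathbb E\|y_r\|^4=o(N^2). \tag{4}$$

**Lemma 3.** Every diffuse martingale satisfies $\mathbb Ef(m_R;\hat H(1))\le(\mathsf{ALG}+o(1))N$.

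**Lemma 4.** Let $S$ be a deterministic rule. Let $E$ be an event that is symmetric in $(H,H')$, has probability at least $1/N$, and on which $|S(H)\triangle S(H')|\le\delta_NN$ with $\delta_N\to0$. Then there are a diffuse martingale and a matrix $H_0$, distributed as $H$ given $E$, such that
$$m_R=1_{S(H_0)},\qquad\mathbb E\|H_0-\hat H(1)\|_F^2=o(N).$$

These lemmas are proved in Appendices D and E.

*Proof of Theorem 2.* (a) Suppose the probability stays above a positive constant along a subsequence, and fix for each $N$ a seed for which it does. Let $E$ be the event in (a), with the added requirement that both channels have $\|A\|\le C$ and error at most $\eta/2$ in Lemma 2(a).

Lemma 4 applies, and $f(m_R;H_0)\ge(\mathsf{ALG}+\eta/2)N$ almost surely. By the Lipschitz bound (8) of Appendix A and Cauchy–Schwarz, replacing $H_0$ by $\hat H(1)$ changes the expectation by $o(N)$. This contradicts Lemma 3.

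(b) The channels $H,H'$ are conditionally i.i.d. given a common Gaussian component. Hence the probability of two successes is at least the square of the probability of one. Combine this with (a) and Markov's inequality. ∎

## IV. The Cost of Exact Optimality

### A. Stable Rules Versus the Optimum

Let $\mathsf h(\alpha)$ be the binary entropy in nats.

**Theorem 3.** Fix $\alpha$. As $\theta\to1$,
$$\mathsf{ALG}=\Theta\Bigg(\sqrt{\frac1{1-\theta}\log\frac1{1-\theta}}\Bigg).$$
For every $\eta>0$ and every fixed $\theta$ close enough to one, w.h.p. the optimal gain lies within a factor $1\pm\eta$ of $\sqrt{2\mathsf h(\alpha)}/(1-\theta)$.

For $L=M$ we have $1-\theta\sim2/\gamma$, so the ratio of the two gains is $\Theta(\sqrt{\log\gamma/\gamma})$.

**Remark 1.** These results do not contradict the conditional guarantee of [1], and we do not claim that its pruned search is stable. They show what that guarantee requires when $\theta$ is close to one. Any procedure that returns the optimum with nonvanishing probability must be unstable under channel noise of variance about $2\varepsilon$.

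### B. The Size of the B&B Tree

A B&B node fixes some antennas on and some off. Its *perspective bound* is the minimum of $P(z)$ over the $z\in\mathcal X$ that respect these decisions. The bound of [1] sets every undecided $z_n$ to one, so it is no larger.

**Theorem 4.** W.h.p., every B&B tree that branches on antennas, uses lower bounds no larger than the perspective bound, and certifies optimality has at least $\binom NLe^{-C\sqrt N\log N}$ leaves.

This holds even if the optimum is supplied in advance. Theorems 3 and 4 are proved in Appendix F.

## V. Conclusion and Discussion

Under Assumption 1, the best gain of stable antenna selection is exactly (3), and a bounded number of matrix iterations approaches it to any fixed accuracy. A stable learned rule may reduce the running time, but it cannot improve this limit.

The results are asymptotic, and the maps in Algorithm 1 come from a near-maximizer of (3) rather than a closed form. We have not treated imperfect CSI or unequal targets. It remains open whether the gap to the optimum is strict for every $\theta$, and whether an unstable polynomial-time method can exceed $\mathsf{ALG}$.

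## Appendix A: Comparison With a Gaussian Field

### A. Statement

Fix $\alpha'\in(\alpha,1/\nu)$. On the ball $\|x\|^2\le\alpha'N$, let
$$Y(x)=\sum_{p\ge1}\sqrt{p\nu^p}\,N^{(1-p)/2}\langle J_p,x^{\otimes p}\rangle,$$
where the $J_p$ are independent standard Gaussian tensors. The covariance of $Y$ is $N\xi(x\cdot x'/N)$. The injective norm of $J_p$ is 1-Lipschitz and has mean at most $p\sqrt N$. Hence

$$\sup_x\big(|Y|/N+\|\nabla Y\|/\sqrt N+\|\nabla^2Y\|\big)\le C\quad\text{in }L^2\text{ and w.h.p.} \tag{5}$$

The same holds with smaller coefficients, and the bound tends to zero if they do.

Let $H(t)$ be a matrix Brownian motion with $H(1)=H$. Put $f_t(x)=\mathbb E[f(x)|H(t)]$ and $\xi_t(q)=\xi(t^2q)$. Take a fixed number $k$ of such motions that coincide up to time $t$ and move independently afterwards. For times $t^i\in[t,1]$, let $f^i$ be $f_{t^i}$ evaluated on the $i$th motion.

The Gaussian counterpart of $f^i$ is $Y^i=Y_c+Y_i'$. These summands are independent fields with covariance functions $\xi_t$ and $\xi_{t^i}-\xi_t$.

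A *statistic* is an arbitrary constant plus a bounded number of terms $cf^i(x)$ or $w\cdot\nabla f^i(x)$, with $x\in\mathcal X$ and with $|c|$ and $\|w\|_\infty$ bounded.

**Lemma 5.** Let $V(f)<\infty$ be the supremum of a nonempty deterministic family of statistics, and let $V(Y)$ be its counterpart. Both have variance $O(N)$, and $\mathbb EV(f)-\mathbb EV(Y)=o(N)$. The bounds are uniform over families and times.

Together with (5), the lemma gives the following, uniformly on $\mathcal X$:

$$\begin{gathered}|f|+\|\nabla f\|_1\le CN\quad\text{in }L^2\text{ and w.h.p.},\\ |f(x)-f(x')|+\|\nabla f(x)-\nabla f(x')\|_1\le C\sqrt N\|x-x'\|+o_P(N),\\ \|\nabla f(x;H)-\nabla f(x;H')\|_1=o_P(N).\end{gathered} \tag{6}$$

For the second line, use $-C\sqrt N\|x-x'\|$ as the constant term. For the third, take $k=2$, $t=\rho$ and $t^1=t^2=1$.

### B. Resolvent Estimates

Fix $b'\in(b,1)$ and $\beta'\in(\beta,1)$, and work on $\mathcal U=\{u\in[0,b']^N:\sum_nu_n\le\beta'M\}$. Let $a_n^H$ be the rows of $A$. Put $R=(I+A^HDA)^{-1}$, and let $R_n$ be the same matrix with row $n$ omitted. Then $Ra_n=R_na_n/(1+d_n\chi_n)$, where $\chi_n=a_n^HR_na_n$.

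Let $\bar r=\mathbb E\,\mathrm{Tr}R/M$. The variable $\chi_n$ has mean $\bar r+O(1/N)$ and variance $O(1/N)$. Taking the trace of $I=R+RA^HDA$ gives
$$1=\bar r+\frac1M\sum_n\frac{d_n\bar r}{1+d_n\bar r}+O(1/N).$$
The right side has slope at least one in $\bar r$, and $r(u)$ solves the equation without the error term. Therefore

$$\bar r=r(u)+O(1/N),\qquad\mathbb E\,a_n^HRa_n=r(u)(1-u_n)+O(1/N). \tag{7}$$

In real standard Gaussian coordinates, the gradient of $\Phi$ with respect to $H$ is $\sqrt{2/M}\,DAR$. Every fixed-order $u$-derivative of $DAR$ along $\ell_\infty$-bounded directions has spectral norm at most a polynomial in $\|A\|$. In particular,

$$|f(x;H)-f(x;\hat H)|\le\sqrt N\,\mathrm{poly}(\|A\|+\|\hat A\|)\,\|H-\hat H\|_F . \tag{8}$$

Now let primes denote a second point $u'$ and a second channel with entrywise correlation $s\in[0,1]$. The inner product of the two gradients is
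$$\mathcal K=\frac2M\mathrm{Re}\sum_nd_nd_n'\,a_n'^HR'Ra_n .$$
Put $\kappa=u\cdot u'/M\le b'\beta'$ and $\varpi=\mathbb E\,\mathrm{Tr}(R'R)/M$. Remove row $n$ from both resolvents and use concentration of quadratic forms. Up to errors $O(N^{-1/2})$,
$$\mathbb E\,a_n'^HR'Ra_n=s\varpi(1-u_n)(1-u_n'),\qquad\mathbb E\,a_n^HR'Ra_n=\varpi(1-u_n)(1-s^2u_n').$$

Multiply $I=R+RA^HDA$ by $R'$ and take traces. The second formula gives $r'=\varpi(1-s^2\kappa)/r+O(N^{-1/2})$. The first then yields

$$\mathbb E\mathcal K=\frac{2s\kappa}{1-s^2\kappa}+O(N^{-1/2}). \tag{9}$$

The matrix $DAR$ has bounded spectral norm and is $O(1)$-Lipschitz in $A$ in the Frobenius norm. Thus $\mathcal K$ is $O(1/N)$-Lipschitz in the channels. Gaussian concentration on an $\ell_\infty$-net of mesh $1/N$ gives
$$\mathbb E\sup_{u,u'}\Big|\mathcal K-\frac{2s\kappa}{1-s^2\kappa}\Big|=O(N^{-1/3}).$$

The same bound holds, with some rate $N^{-c}$, for derivatives of order at most four along $\ell_\infty$-bounded directions. To see this, use finite differences and the polynomial bound on the next derivative. Boundary points can first be moved slightly inward, because $\mathcal U$ is convex and contains an $\ell_\infty$-ball of fixed radius.

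### C. Proof of Lemma 5

The variance bounds follow from the Poincaré inequality and the gradient bounds above. Rounding the parameters of the statistics to precision $N^{-2}$ costs $o(N)$. Keeping the largest constant in each cell leaves $e^{O(N\log N)}$ statistics.

Let $Z$ be the underlying standard Gaussian vector and $Z_s$ an $s$-correlated copy. For centered $F$,
$$\mathbb E[F(Z)g(Z)]=\int_0^1\mathbb E[\nabla F(Z_s)\cdot\nabla g(Z)]\,ds .$$
Consider the conditional expectations of $\Phi$ on motions $i$ and $i'$. Let $\bar t=t^i$ if $i=i'$, and $\bar t=t$ otherwise. Their gradient product is $\bar t$ times a conditional expectation of $\mathcal K$ at correlation $s\bar t$. By (9), its integral over $s$ is close to $-\log(1-\bar t^2\kappa)$.

Apply $u\cdot\nabla_u$ and $u'\cdot\nabla_{u'}$ at $u=bx$, $u'=bx'$, and multiply by $N$. The result is $N\xi_{\bar t}(x\cdot x'/N)$. Hence, for all pairs of statistics simultaneously, the integrated gradient product is within $O(N^{1-c})$ of the Gaussian covariance in $L^1$.

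Replace the maximum by the soft maximum with inverse temperature $\varrho$. This costs $O(N\log N/\varrho)$, and the entries of its Hessian have absolute sum at most $2\varrho$. Interpolate along $\sqrt vf+\sqrt{1-v}\,Y$ and integrate by parts as in [8]. The expectation changes by $O(\varrho N^{1-c})$. Take $\varrho=N^{c/2}$. ∎

## Appendix B: Proof of Lemma 2

Add all binary points to the family. For $z\in\mathcal X$, put
$$u_n=\frac{\lambda(1-\beta)z_n}{1+\lambda(1-\beta)z_n},$$
and let $\lambda=\lambda_z$ solve $\sum_nu_n=\beta M$. For binary $z$ we get $\lambda_z=P_\infty$ and $u=bz$. In general, $u_n\ge bz_n+b^2z_n(1-z_n)$ at $\lambda=P_\infty$, and the sum has slope at most $L$ in $\lambda$. So

$$b\le\lambda_z\le P_\infty-\frac{b^2}L\sum_nz_n(1-z_n). \tag{10}$$

Moreover $u\in\mathcal U$ and $R=(I+\lambda_zG_z)^{-1}$. Put $\mu_z=\mathbb E\,\mathrm{Tr}(R-R^2)/M$. W.h.p., the following hold for the whole family:

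1. $\|A\|\le C$ and $|\mathrm{Tr}R-\mathbb E\,\mathrm{Tr}R|\le C\sqrt N$.
2. $\|\mathrm{diag}R-(1-\beta)\mathbf 1\|+\|\mathrm{diag}(R-R^2)-\mu_z\mathbf 1\|\le C$.
3. Each column of $\mathrm{diag}(\sqrt z)A$ has squared distance at least $c$ from the span of any $L/4$ or fewer other columns.

Items 1 and 2 follow from (7), symmetry among the users and Gaussian concentration, since $R$ is $O(N^{-1/2})$-Lipschitz in $H$. For item 3, at least $L/2$ weights are at least $\alpha/2$. Each squared distance therefore dominates $\alpha/(2M)$ times a sum of $\lfloor L/4\rfloor$ independent unit exponentials. For small $c$, the lower tail of this sum beats the $e^{O(N)}$ choices.

Write $\Lambda=\lambda_z\mathrm{diag}(e^{y_m})$, and let $R(y)$ be the inverse in (2). The function
$$\psi(y)=-\log\det R(y)-\beta\sum_my_m$$
has partial derivatives $1-\beta-R_{mm}(y)$. Its Hessian is
$$\mathrm{diag}(R_{mm})-\big(|R_{mm'}|^2\big)_{m,m'}\ \succeq\ \mathrm{diag}\big((R-R^2)_{mm}\big).$$
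By items 1 and 3, the right side is bounded below by a positive constant on any fixed box $[-K,K]^M$. By item 2, the minimizer $y$ over the box has $\|y\|\le C_K$. In particular, only $O_K(1)$ users have $y_m>1$.

For a large constant $K$, this minimizer is interior. If $y_m=-K$, the uplink SINR of user $m$ is at most $Ce^{-K}<\gamma$. If $y_m=K$, use the receiver that nulls the other users with $y_l>1$. For large $N$, item 3 gives an SINR of at least $c\lambda_ze^K/(1+e\lambda_z\|A\|^2)>\gamma$. In both cases, moving inward decreases $\psi$.

Thus $y$ solves (2). A second-order expansion gives
$$M(1-\beta)=\mathrm{Tr}R(y)=\mathrm{Tr}R-\sum_m(R-R^2)_{mm}y_m+O(\|y\|^2).$$
Using item 2, $\mu_z\ge c$ and $\sum_me^{y_m}=M+\sum_my_m+O(1)$, we obtain

$$\frac{P(z)}{\lambda_z}=1+\frac{\mathrm{Tr}R-\mathbb E\,\mathrm{Tr}R}{M\mu_z}+O(1/N). \tag{11}$$

With (10) and item 1, this proves (b).

For binary $z$, we have $D(sbz)=\lambda(s)\mathrm{diag}(z)$ with $\lambda(s)=sb/((1-s\beta)(1-sb))$. Let $\kappa_0=(\log\lambda)'(1)$. Then $\Psi(bz)=\kappa_0(M-\mathrm{Tr}R)$.

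By (7), $\mathbb E\,\mathrm{Tr}R/M\to1-s\beta$ for $s$ near one. Its second derivative in $s$ is bounded, so its first derivative converges too. This gives $\kappa_0\mu_z\to\beta$. Substituting in (11) proves (a). ∎

## Appendix C: Proof of Theorem 1

### A. Scalar Design

Take a near-maximizer of (3), and let $\delta=T/(J+1)$. Put
$$\mu_j=\mathbb E[X|\mathcal F_{(j+1)\delta}],\qquad q_j=\mathbb E\mu_j^2,\qquad B'_\tau=B_{\tau+\delta}-B_\delta .$$
The constraint gives $\mu_J=X$ and $T_j:=\xi'(q_{j-1})\ge j\delta$ for $j\ge1$. Set $T_0=0$.

By sampling conditional laws in order, we may realize $\mu_j$ as a function of $B'_\delta,\dots,B'_{j\delta}$ and seeds independent of $B'$. By Brownian bridge sampling, these values are functions of further seeds and the increments $\Delta_i=B'_{T_i}-B'_{T_{i-1}}$, $i\le j$.

Hence $\mu_j=\varphi_j(\omega,\Delta_1,\dots,\Delta_j)$ for measurable maps $\varphi_j$. These variables have mean $\alpha$ and orthogonal increments. Since $\mu_j$ does not depend on increments of $B'$ after time $j\delta$,

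$$\sum_{j=1}^J\mathbb E[(\mu_j-\mu_{j-1})B'_{T_j}]=\mathbb E[XB'_{J\delta}]\ge\mathbb E[XB_T]-\sqrt\delta . \tag{12}$$

### B. Analysis on the Gaussian Field

We first build an ideal run $\bar x^j=\varphi_j(\omega,\bar\Delta^1,\dots,\bar\Delta^j)$. Let $V_j=\mathrm{span}(\bar x^0,\dots,\bar x^j)$, and let $\bar e^j$ be the component of $\bar x^j-\bar x^{j-1}$ orthogonal to $V_{j-1}$. Put $\tilde x^j=\sum_{i\le j}\bar e^i$ and $\tilde q_j=\|\tilde x^j\|^2/N$.

After step $j-1$, reveal the tensor entries with at most one index outside $V_{j-1}$. They determine $Y$ and $\nabla Y$ on $V_{j-1}$. By rotation invariance and induction, the remaining entries are still independent standard Gaussians. Conditionally on what has been revealed:

- $Y(\tilde x^j)-Y(\tilde x^{j-1})-\bar e^j\cdot\nabla Y(\tilde x^{j-1})$ is centered with variance $O(N)$.
- The projection of $\nabla Y(\tilde x^j)-\nabla Y(\tilde x^{j-1})$ onto $V_j^\perp$ is a centered isotropic Gaussian with variance $\xi'(\tilde q_j)-\xi'(\tilde q_{j-1})$.

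For $j=0$, we have $Y(\bar x^0)=O_P(\sqrt N)$, and the projection of $\nabla Y(\bar x^0)$ has variance $\xi'(\tilde q_0)$.

Define $\bar\Delta^{j+1}$ by rescaling this projection to variance $T_{j+1}-T_j$ and adding an independent Gaussian component in $V_j$. If the projection has variance zero, or the run has left the ball, draw $\bar\Delta^{j+1}$ afresh. The rows of $(\omega,\bar\Delta^1,\dots,\bar\Delta^J)$ are then i.i.d. copies of the scalar variables.

The law of large numbers gives $\|\tilde x^j-\bar x^j\|=o_P(\sqrt N)$ and $\tilde q_j\to q_j$. Also, $\nabla Y(\tilde x^{j-1})-\sum_{i\le j}\bar\Delta^i$ is within $o_P(\sqrt N)$ of $V_{j-1}$. Summing the increments of $Y$ shows that $Y(\bar x^J)/N$ converges to the left side of (12).

Each $\bar x^j$ is within $o_P(\sqrt N)$ of $\mathcal X$, and $\bar x^J$ is binary. Up to $o_P(\sqrt N)$, each gradient is a Gaussian vector plus a vector with bounded entries. Clipping therefore changes it by an arbitrarily small multiple of $\sqrt N$ when $K$ is large.

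Now approximate $\varphi_J,\dots,\varphi_0$ in $L^2$ by piecewise linear Lipschitz maps, in this order, and choose $K$ last. By (5) and induction, Algorithm 1 run on $Y$ stays w.h.p. within any prescribed multiple of $\sqrt N$ of the ideal run.

Let $\mathrm{dist}(x)$ be the distance from $x$ to the nearest binary point of $\mathcal X$. With $C$ from (6), put $F_f(x)=f(x)-C\sqrt N\,\mathrm{dist}(x)$, and define $F_Y$ likewise. We have found parameters for which $F_Y(x^J)\ge(\mathsf{ALG}-\eta/2)N$ w.h.p.

### C. Transfer to the Channel

Condition on the seeds, and regard $x^j$ as a Lipschitz function of free variables $w^0,\dots,w^{j-1}\in[-K,K]^N$. For small $\zeta>0$ and $\iota\in\{0,1\}$, let
$$V_\iota=\max_w\Big\{\sum_{j<J}\zeta^j\Big(w^j\cdot\nabla f(x^j)-\tfrac12\|w^j\|^2\Big)+\iota\,\zeta^JF_f(x^J)\Big\}.$$

At a maximizer, replace $w^j$ by the clipped gradient. This leaves earlier terms unchanged and alters later terms by $O(\zeta^{j+1}N)$. It raises term $j$ by at least $\zeta^j/2$ times the squared change. So each $w^j$ is within $O(\sqrt{\zeta N})$ of the clipped gradient.

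By (6) and induction, both maximizers track the actual run within $(o_\zeta(1)+o_P(1))\sqrt N$, where $o_\zeta(1)\to0$ as $\zeta\to0$. The number $\zeta^{-J}(V_1-V_0)$ lies between the values of $F_f(x^J)$ at the two maximizers. It therefore approximates the value of the actual run.

The same reasoning applies to $Y$. Apply Lemma 5 to $V_0$ and $V_1$, and let $\zeta\to0$. The values of the two runs differ by $o_P(N)$.

With dither width $\eta'$, the output satisfies $\|1_S-x^J\|\le\mathrm{dist}(x^J)+2\eta'\sqrt N$. For small $\eta'$, (6) and Lemma 2(a) give the claimed gain. By (6) and induction, the iterates on $H$ and $H'$ differ by $o_P(\sqrt N)$, so Lemma 1 gives stability. Both inductions tolerate gradient errors of $o(1)$ per entry.

### D. Complexity

Let $\Phi_0(u)=-\sum_n\big(\log(1-u_n)+u_n\big)-M\log r(u)$. By (7) and the chain rule, $\partial_n(\mathbb E\Phi-\Phi_0)=O(1/N)$ on $\mathcal U$. This function has a bounded third derivative in the radial direction. A central difference of step $N^{-1/3}$ shows that its first radial derivative is $O(N^{-2/3})$.

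Replacing $\mathbb E\Phi$ by $\Phi_0$ therefore changes each entry of $\nabla f$ by $O(N^{-1/6})$. The remaining terms are explicit in $ARA^H$, which costs $O(N^3)$ operations. ∎

## Appendix D: Proof of Lemma 3

### A. Levels

Fix $\delta=\alpha/J$. For $0\le j\le J$, let $\sigma_j$ be the first $r$ with $\|m_r\|^2\ge j\delta N$. Then $\sigma_0=0$ and $m_{\sigma_J}=m_R$. Put $\tau_j=\xi'_{t_{\sigma_j}}(j\delta)$. Let $s_j$ be the least positive multiple of $\delta^2$ with $s_j^2\ge\tau_j-\tau_{j-1}$. It takes boundedly many values, and

$$\sum_{i\le j}s_i^2\le\xi'(j\delta)+C\delta . \tag{13}$$

Evaluate $f_t$ on $\hat H(t)$. Optional stopping gives

$$\mathbb Ef(m_R)=\sum_{j=1}^J\mathbb E\big[f_{t_{\sigma_j}}(m_{\sigma_j})-f_{t_{\sigma_j}}(m_{\sigma_{j-1}})\big]. \tag{14}$$

For a law $\mu$ on $[-1,1]$, let $\mathcal W(\mu)$ be the maximum of $\mathbb E[yZ]$ over couplings of $y\sim\mu$ with a standard normal $Z$. Let $\mu_{j,n}$ be the law of $(m_{\sigma_j}-m_{\sigma_{j-1}})_n$ given $\mathcal G_{\sigma_{j-1}}$ and $s_j$. We claim that term $j$ of (14) is at most

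$$\mathbb E\Big[s_j\sum_n\big(\mathcal W(\mu_{j,n})+\delta^2\big)\Big]+o(N). \tag{15}$$

### B. Proof of (15)

For continuous $\phi$ on $[-1,1]$, put $\bar\phi=\phi+\mathbb E\max_{|y|\le1}(yZ-\phi(y))$. Kantorovich duality says that $\mathcal W(\mu)=\inf_\phi\int\bar\phi\,d\mu$. By weak compactness, one finite family of functions attains this within $\delta^2$ for every $\mu$.

Choose such a function $\phi_{n,s}$ for each $n$ and each value $s$ of $s_j$. This *table* is $\mathcal G_{\sigma_{j-1}}$-measurable, and there are at most $e^{C_\delta N}$ possible tables.

Write $m=m_{\sigma_{j-1}}$. If $\|m\|^2\ge j\delta N$, the increment is zero and there is nothing to prove. Otherwise, draw $k$ conditionally independent continuations from time $\sigma_{j-1}$. Let them have increments $y^i$, end times $t^i$ and values $s^i$ of $s_j$. By (4), outside an event of probability $o(1)$,

$$|m\cdot y^i|,\quad|y^i\cdot y^{i'}|\ \ (i\ne i'),\quad\big|\|m+y^i\|^2-j\delta N\big|\ \le\ N/k . \tag{16}$$

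Indeed, the first condition in (4) controls the inner products, and the second controls the overshoot. The exceptional event contributes $o(N)$, by (6) and Doob's inequality.

Fix the branching time $t$ and the end times $t^i$, which determine the $s^i$. Let $V$ be the supremum of
$$\frac1k\sum_i\Big[f^i(m+y^i)-f^i(m)-s^i\sum_n\bar\phi_{n,s^i}(y^i_n)\Big]$$
over all tables and all $m,\,m+y^i\in\mathcal X$ that satisfy (16) and $(j-1)\delta\le\|m\|^2/N\le j\delta$.

There are at most $(R+1)^{k+1}$ choices of times, and each $V$ has variance $O(N)$. The randomness of the times thus costs $o(N)$. It suffices to prove $\mathbb EV\le o_k(1)N+o(N)$ and let $k\to\infty$. By Lemma 5, we may replace $f^i$ by $Y^i$.

Put
$$Z_i(y)=Y^i(m+y)-Y^i(m)-y\cdot\nabla Y_c(m).$$
The subtracted terms average to $O(N/\sqrt k)$, by (5) and (16). At a further cost $O(N/k)$, restrict $m$ to a $(\sqrt N/k)$-net of its range, of size $(Ck)^N$. Then (16) holds with $CN/k$ on the right.

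Fix $m$ and the table. Let $q=\|m\|^2/N$ and $\Delta=j\delta-q$. On $m^\perp$, the field $Z_i$ has covariance $N\zeta_i(y\cdot y'/N)$, where
$$\zeta_i(v)=\xi_{t^i}(q+v)-\xi_{t^i}(q)-\xi_t'(q)v .$$
This power series has nonnegative coefficients, and $\zeta_i'(\Delta)\le(s^i)^2$. Therefore
$$\mathbb E\big(Z_i(y)-Z_i(y')\big)^2\le(s^i)^2\|y-y'\|^2$$
on the sphere of radius $\sqrt{\Delta N}$ in $m^\perp$. Each admissible $y^i$ is within $O(\sqrt{N/k})$ of this sphere.

By (5) and the Sudakov–Fernique inequality, we may replace $Z_i(y)$ by $s^ig\cdot y$, with $g$ standard Gaussian, at a cost $O(N/\sqrt k)$. The definition of $\bar\phi$ then gives
$$\mathbb E\sup_y\Big[Z_i(y)-s^i\sum_n\bar\phi_{n,s^i}(y_n)\Big]\le CN/\sqrt k .$$

For $i\ne i'$, the covariance of $Z_i(y^i)$ and $Z_{i'}(y^{i'})$ vanishes when $m,y^i,y^{i'}$ are orthogonal. Under (16) it is $O(N/k)$. So the average over $i$ has variance $O(N/k)$, and its supremum is subgaussian with that variance parameter. Maximizing over the net and the tables adds $O\big(N\sqrt{(C_\delta+\log k)/k}\big)$. This proves (15).

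### C. A Feasible Point of (3)

Pick $n$ uniformly and independently, and let $X=(m_R)_n$. Using independent uniform variables, couple the $j$th increment of this coordinate optimally with a standard normal $Z_j$. Do so conditionally on $n$, $\mathcal G_{\sigma_{j-1}}$ and $s_j$. Then $Z_j$ is independent of these data and of the earlier $Z_i$.

Build a Brownian motion $B$ and its filtration in stages, starting from $n$ and $\mathcal G_0$. In stage $j$, reveal $s_j$. Next, run for time $s_j^2$ along an independent bridge with total increment $s_jZ_j$. Then reveal $\mathcal G_{\sigma_j}$. After stage $J$, continue independently.

By the martingale property, $\mathbb E[Xs_jZ_j]=\mathbb E[s_j\mathcal W(\mu_{j,n})]$. So (13)–(15) give, for every $\tau\ge T+C\delta$,
$$\mathbb Ef(m_R)/N\le\mathbb E[XB_\tau]+C\delta+o(1).$$

By (13), the variable $(m_{\sigma_j})_n$ is revealed by time $\xi'(j\delta)+C\delta$. From then on, $\mathbb E\big[\mathbb E[X|\mathcal F_\tau]^2\big]\ge j\delta$. Since $\xi'$ is Lipschitz, moving the time origin forward by $C'\delta$ makes the constraint in (3) hold. This lowers the payoff by at most $\sqrt{C'\delta}$. Let $\delta\to0$. ∎

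## Appendix E: Proof of Lemma 4

### A. Scales

Fix $\eta\in(0,1)$. Choose a finite sum $\psi(v)=\sum_ac_a/(1+s_av)$, with $s_a\in[1,2]$, such that
$$\int_0^\infty\big(e^{-v}-\psi(v)\big)^2dv\le\eta .$$
This is possible because an $L^2$ function orthogonal to all these fractions has a vanishing Stieltjes transform. Then choose $\eta'\in(0,\eta]$ sufficiently small in terms of $\psi$.

Define even integers $l_0=0$, $l_1=2$ and $l_{r+1}=l_r+2\lceil\eta'l_r/2\rceil$. Stop at the first $l_R\ge N^2$. The set of scales $\mathcal N=\{s_al_r:1\le r\le R\}$ has size $O(\log N)$. Implied constants may depend on these choices.

### B. Pinning a Markov Chain

Give $(H,H')$ its law conditioned on $E$. A *label* is a finite-valued variable $Z$ such that $(H,H',Z)$ and $(H',H,Z)$ have the same law. Put $U=(H,Z)$ and $U'=(H',Z)$. The operator $\mathsf Pg(U)=\mathbb E[g(U')|U]$ is a self-adjoint Markov operator.

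For vector or matrix functions of $U$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the entrywise $L^2$ inner product and norm. Put $\Delta g=g(U')-g(U)$ and
$$\mathcal E(g)=\langle g,(1-\mathsf P)g\rangle=\tfrac12\mathbb E\|\Delta g\|_F^2 .$$
The function $x(U)=1_{S(H)}$ has $\mathcal E(x)=o(N)$. For $n\in\mathcal N$, define
$$F(Z,n)=\min_g\ \|x-g\|_2^2+n\mathcal E(g)\ \in[0,N].$$
The minimizer is $g_n=(1+n(1-\mathsf P))^{-1}x$, which takes values in $[0,1]^N$.

Appending a bit to the label cannot increase any $F(Z,n)$. Let $\kappa=(\log N)^{-5/2}$. Starting from the empty label, append bits as long as one of them lowers some $F(Z,n)$ by more than $\kappa N$. This stops after $O(\log^{7/2}N)$ bits. Fix the resulting label.

Fix $n\in\mathcal N$. Write $g=g_n$, $e=x-g=n(1-\mathsf P)g$ and $Q_n=\mathbb E[\Delta g\,\Delta g^\top|U]$. We claim that, for every integer $k\le n$,

$$\Big\|\sum_{i<k}\mathsf P^iQ_n\Big\|_2\le\sqrt3\Big(2N\sqrt\kappa+\sqrt{N\mathcal E(x)/n}\Big). \tag{17}$$

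Let $\Gamma(U)$ be a bounded $N\times N$ matrix function with columns $\Gamma_i$, and write $[\Gamma]^2=\|\Gamma\|_2^2+n\mathcal E(\Gamma)$. Consider appending a bit $\mathsf b_i$ whose conditional mean is $\pi_i=(g_i(U)+g_i(U'))/2$, where $g_i$ now denotes a coordinate of $g$. This gives a valid label.

With this label, the trial function $g+s\mathsf b_i\Gamma_i$ changes the objective by at most $2sI_i+s^2[\Gamma_i]^2$, where
$$I_i=\mathbb E\Big[\pi_i\Big(-e\cdot\Gamma_i+\frac n2\,\Delta g\cdot\Delta\Gamma_i\Big)\Big].$$
The stopping rule forces $|I_i|\le\sqrt{\kappa N}\,[\Gamma_i]$.

Optimality of $g$ in the direction $g_i\Gamma_i$ gives
$$\mathbb E\Big[-g_i\,e\cdot\Gamma_i+\frac n2\,\Delta g\cdot\Delta(g_i\Gamma_i)\Big]=0 .$$
Subtract this from $I_i$, using
$$\pi_i=g_i+\tfrac12\Delta g_i,\qquad\Delta(g_i\Gamma_i)=\pi_i\Delta\Gamma_i+\tfrac12\big(\Gamma_i(U)+\Gamma_i(U')\big)\Delta g_i .$$
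Summing over $i$ and using the symmetry of $(U,U')$, we obtain
$$-2\sum_iI_i=n\langle\Gamma,Q_n\rangle+\mathbb E[e^\top\Gamma\Delta g].$$

We have $\mathbb E[\Delta g|U]=-e/n$. Also $\|e\|\le\sqrt N$ pointwise, and $\|e\|_2^2\le F(Z,n)\le n\mathcal E(x)$. Cauchy–Schwarz now yields
$$n\langle\Gamma,Q_n\rangle\le\Big(2N\sqrt\kappa+\sqrt{N\mathcal E(x)/n}\Big)[\Gamma].$$

Take $\Gamma^0=\sum_{i<k}\mathsf P^iQ_n$ and $\Gamma=\sum_{i<k}\mathsf P^i\Gamma^0$. Then $\langle\Gamma,Q_n\rangle=\|\Gamma^0\|_2^2$. Since $(1-\mathsf P)\Gamma=(1-\mathsf P^k)\Gamma^0$, we also have $[\Gamma]^2\le3n^2\|\Gamma^0\|_2^2$. This proves (17).

### C. The Martingale

Run the stationary chain $U_l=(H_l,Z)$ with kernel $\mathsf P$, for $l$ decreasing from $l_R$ to $0$. Then $\mathsf P^lx(U_l)$ is a martingale in $\mathcal X$ that ends at $1_{S(H_0)}$. Observe it at the indices $l_R,\dots,l_0$.

Let $\mu$ be the spectral measure of $x$ for $\mathsf P$. Its mass is $L$, and $\int(1-\lambda)\,d\mu=\mathcal E(x)=o(N)$.

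*Covariances.* Write $\mathsf C(g)=\mathrm{Cov}(g(U')|U)$. For consecutive observed indices $l<l'$, the increment $y$ satisfies
$$\mathrm{Cov}(y|U_{l'})=\sum_{i=l}^{l'-1}\mathsf P^{\,l'-i-1}\mathsf C(\mathsf P^ix).$$
For $l=0$, its expected trace is at most $4\mathcal E(x)=o(N)$. For $l\ge2$, put $\hat g=\psi(l(1-\mathsf P))x=\sum_ac_ag_{s_al}$. Then
$$\mathsf C(\mathsf P^ix)\preceq2\,\mathsf C(\mathsf P^ix-\hat g)+C_\psi\sum_aQ_{s_al}.$$

Since $l'-l\le l$, the bound (17) applies to the last terms. The indices grow geometrically, so their total contribution to the first sum in (4) is
$$O\Big(N\sqrt\kappa\log N+\sqrt{N\mathcal E(x)}\Big)=o(N).$$

The other terms have total expected trace
$$2\int\sum_{r\ge1}\ \sum_{l_r\le i<l_{r+1}}(1-\lambda^2)\big(\lambda^i-\psi(l_r(1-\lambda))\big)^2\,d\mu(\lambda).$$
We have $|\psi(v)|\le C_\psi/(1+v)$ and $|\psi'(v)|\le C_\psi/(1+v)^2$. So the integrand, even when summed over all $r\ge1$, is bounded on $[-1,1]$. By Riemann summation, its limit superior as $\lambda\to1$ is at most $4\eta+C'_\psi\eta'^2\le5\eta$. Since $\mu$ concentrates at one, the first sum in (4) is at most $(10\eta+o(1))N$.

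*Fourth moments.* Put $g=\mathsf P^lx$, $v=g(U_l)-g(U_{l'})$ and $h=(\mathsf P^{l'}x-\mathsf P^lx)(U_{l'})$. Then $v=y+h$ and
$$\|v\|^2=g(U_l)\cdot v-g(U_{l'})\cdot v .$$
By reversibility, the two terms on the right have the same second moment. Hence
$$\mathbb E\|v\|^4\le4\,\mathbb E\big(g(U_{l'})\cdot v\big)^2\le4N\big(\mathbb E\|\mathrm{Cov}(y|U_{l'})\|+\mathbb E\|h\|^2\big).$$
Also $\|y\|^4\le8\|v\|^4+8N\|h\|^2$. Because the indices are even,
$$\sum_r(\lambda^{l_r}-\lambda^{l_{r+1}})^2\le\max_r(\lambda^{l_r}-\lambda^{l_{r+1}})\le\eta'+2(1-\lambda).$$
So the terms $\mathbb E\|h\|^2$ sum to at most $(\eta+o(1))N$. The second sum in (4) is therefore at most $(400\eta+o(1))N^2$.

### D. Coupling With a Gaussian Path

Let $\tilde G_l=(H_{l-1}-\rho H_l)/\sqrt{1-\rho^2}$. Consider the relative entropy of its law given $U_l$ with respect to the standard Gaussian law. By stationarity and the chain rule, its mean is at most $\log(1/\Pr E)$ plus the entropy of $Z$. This is $O(\log^{7/2}N)$.

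Talagrand's inequality [21] bounds the squared quadratic Wasserstein distance to the standard Gaussian by twice the relative entropy. At each step we can therefore sample, along with $U_{l-1}$, a standard Gaussian matrix $G_l$ that is independent of the past and satisfies
$$\mathbb E\|\tilde G_l-G_l\|_F^2=O(\log^{7/2}N).$$
Including these matrices in the filtration does not alter the transitions of the chain. Now
$$H_0=\rho^{l_R}H_{l_R}+\sqrt{1-\rho^2}\sum_{l=1}^{l_R}\rho^{l-1}\tilde G_l,\qquad\rho^{l_R}\le e^{-N}.$$

Let $\hat H$ consist of the partial sums of this series, taken from $l=l_R$ downward, with $G_l$ in place of $\tilde G_l$. Normalize it to have final variance one. The triangle inequality in $L^2$ gives
$$\mathbb E\|H_0-\hat H(1)\|_F^2=O\big(\varepsilon^{-1}\log^{7/2}N\big)=o(N).$$
Finally, let $\eta\to0$ sufficiently slowly with $N$. ∎

## Appendix F: Proofs of Theorems 3 and 4

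### A. Proof of Theorem 3

Put $p=1-\theta$, so that $T=\Theta(p^{-3})$. For a feasible point of (3), let $m_\tau=\mathbb E[X|\mathcal F_\tau]$ and $q_\tau=\mathbb Em_\tau^2$. Since $\tau\le\xi'(q_\tau)\le2\nu/(1-\nu q_\tau)^3$,
$$\mathbb E|X-m_\tau|=2(\alpha-q_\tau)\le C\tau^{-1/3}.$$
For $1\le\tau\le\tau'\le\min(2\tau,T)$, truncating the Gaussian increment gives
$$\mathbb E[X(B_{\tau'}-B_\tau)]=\mathbb E[(X-m_\tau)(B_{\tau'}-B_\tau)]\le C\tau^{1/6}\sqrt{\log2\tau}.$$
Summing over dyadic intervals shows that $\mathsf{ALG}=O(T^{1/6}\sqrt{\log T})$.

For the lower bound, declare $X=1$ at time zero with probability $(\alpha-p)/(1-p)$. Otherwise, let $X$ indicate that $B_{\tau_1}$ exceeds its upper $p$-quantile, where $\tau_1=\xi'(\alpha-p)=\Theta(p^{-3})$. This is feasible because $q_0\ge\alpha-p$ and $X$ is known at time $\tau_1$. Its value is $\Theta\big(p\sqrt{\tau_1\log(1/p)}\big)$, which matches the upper bound.

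By Lemmas 2 and 5, the optimal gain is $\mathbb E\max_SY(1_S)/N+o_P(1)$. The Gaussian union bound shows that this expectation is at most $\sqrt{2\mathsf h(\alpha)\xi(\alpha)}$, where $\xi(\alpha)=\theta/p^2$.

Greedy packing gives $e^{N(\mathsf h(\alpha)-o_\delta(1))}$ subsets with pairwise intersections at most $(\alpha-\delta)N$. Comparison with independent Gaussians gives the lower bound
$$\sqrt{2\big(\mathsf h(\alpha)-o_\delta(1)\big)\big(\xi(\alpha)-\xi(\alpha-\delta)\big)}-o(1).$$
For fixed $\delta$, the term $\xi(\alpha-\delta)$ stays bounded as $p\to0$. Choose $\delta$ small and then $p$ small. ∎

### B. Proof of Theorem 4

Consider a node with $k$ undecided antennas, of which $j$ must still be selected, where $0<j<k$. Give each undecided antenna the weight $j/k$. There are at most $3^N$ such points $z$, so Lemma 2(b) applies to all of them.

If the node is a leaf of a certifying tree, then $P(z)\ge P^\star$. Lemma 2(b) then gives
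$$\tfrac12\min(j,k-j)\le\frac{j(k-j)}k=\sum_nz_n(1-z_n)\le C\sqrt N .$$
Every leaf therefore contains at most $N^{2C\sqrt N}$ subsets of size $L$. The leaves must cover all $\binom NL$ of them. ∎
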